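# A short proof of asymptotic normality for local polynomial variance estimators with correlated errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Vilar-Fernández and Francisco-Fernández established the asymptotic normality of two local polynomial estimators of the variance function in a smooth fixed design regression model. We give a shorter proof. As in their work, estimation is at an interior point, the kernels are Lipschitz with bounded support, and the errors are stationary and strongly mixing, with $E|\varepsilon_0|^{4+2\delta}<\infty$ and $\sum_j\alpha(j)^{\delta/(2+\delta)}<\infty$. Our bandwidth conditions follow from theirs. A recursion for a characteristic function replaces the blocking argument and the covariance calculations, and Fourier inversion replaces the fourth-moment expansion. Their assumptions of a moving average representation and a zero third moment are not needed. We also correct the covariance matrix in their auxiliary joint limit theorem.

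**Key Words:** heteroscedasticity; local polynomials; strong mixing; volatility

**AMS Subject Classification:** 62G05, 62G20

## 1 Introduction

Local polynomial regression estimates a variance function without a parametric model for it. One can smooth the squared observations and subtract the square of the fitted mean, as in Härdle and Tsybakov [6]. Alternatively, one can smooth the squared residuals, as in Ruppert *et al.* [12] and Fan and Yao [3]. The price of not knowing the mean is examined in Hall and Carroll [5], in [3], and in Zhao and Wu [15]. Pérez-González *et al.* [9] consider missing data.

In a fixed design, observations that are close in space are also close in time, so serial correlation enters the limiting variance. For the mean function, see Francisco-Fernández and Vilar-Fernández [4]. Vilar-Fernández and Francisco-Fernández [14] obtained the limit laws of both variance estimators in this setting. They compute three covariance limits, invoke the large-block and small-block argument of [4], and apply the delta method. For the residual-based estimator they also expand the second moment of a quadratic form into fourfold sums, assuming that the errors are a moving average whose innovations have zero kurtosis. We know of no later simplification of this proof.

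Here both limit laws are proved under weaker assumptions, listed in Section 3. The argument has three ingredients.

1. The characteristic function of a weighted sum of the errors and their squares satisfies an approximate one-step recursion. Iterating it gives normality and the limiting covariance together.
2. The first estimator does not change when a constant is added to the data. Subtracting the true mean at the point of estimation makes its nonlinear part negligible.
3. Fourier inversion writes the quadratic form in the second estimator as an integral of products of two linear forms. The Cauchy–Schwarz inequality then bounds it using only the autocovariances of the errors.

The only result on dependent variables that we quote is Davydov's covariance inequality.

These techniques have precedents. The telescoping in the first step is Rio's version of Lindeberg's method [10]; see also Neumann [7]. General limit theorems for weighted sums of mixing variables are given by Peligrad and Utev [8]. We prove the case we need directly and claim no novelty for it as a limit theorem. Separating variables by Fourier inversion is a classical device, used for dependent V-statistics by Shen, Han and Witten [13]. The calculation with local polynomial weights is standard; see Ruppert and Wand [11]. Our contribution is the short route to the theorems of [14] that these tools provide.

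The model is
$$
Y_t=m(x_t)+s(x_t)\varepsilon_t,\qquad 1\le t\le n. \tag{1}
$$
The functions $m$ and $s>0$ are continuous on $[0,1]$, and $v=s^2$ is to be estimated. The process $\{\varepsilon_t\}_{t\in\mathbb Z}$ is strictly stationary, with mean zero and variance one. (In [14] the errors form an array whose rows have the law of such a process, which makes no difference to convergence in law.) The design satisfies $\int_0^{x_t}f=(t-1)/(n-1)$, where $f$ is a continuous positive density on $[0,1]$.

Section 2 defines the estimators and Section 3 states the results. Section 4 shows by an example that one covariance formula in [14] needs an additional term. All proofs are in the Appendix.

## 2 The estimators

For a kernel $K$, a degree $p$ and a bandwidth $h=h_n$, put
$$
N=nh,\qquad \pi(u)=(1,u,\dots,u^p)^\top,\qquad \Phi(u)=K(u)\pi(u),\qquad u_t(y)=\frac{x_t-y}{h}.
$$
The local polynomial weights at a point $y$ are
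$$
W_t(y)=\frac1N\,S_n(y)^{-1}\Phi(u_t(y)),\qquad
S_n(y)=\frac1N\sum_{t=1}^n\Phi(u_t(y))\,\pi(u_t(y))^\top. \tag{2}
$$
We write $w_t(y)=e_1^\top W_t(y)$ for the first coordinate. By construction,
$$
\sum_tW_t(y)\,\pi(u_t(y))^\top=I,\qquad\text{and in particular}\qquad \sum_tw_t(y)=1. \tag{3}
$$

For a smooth function $q$, let $\vec q(y)=(q^{(j)}(y)/j!)_{j=0}^p$. Let $g=m^2+v$ and $H=\operatorname{diag}(1,h,\dots,h^p)$. The weighted least squares estimators $\hat\beta$ of $\vec m$ and $\hat\gamma$ of $\vec g$ are given by
$$
H\hat\beta(y)=\sum_tW_t(y)Y_t,\qquad H\hat\gamma(y)=\sum_tW_t(y)Y_t^2 .
$$
Call their first coordinates $\hat m(y)$ and $\hat g(y)$. The first variance estimator is
$$
\hat v_n^S(x)=\max\{\hat g(x)-\hat m(x)^2,\,0\}.
$$

The second has two stages. Let $\hat m_1$ be the estimator $\hat m$ computed with $(L_1,p_1,h_1)$ in place of $(K,p,h)$. Let $w_t^{(2)}$ be the weights $w_t(x)$ computed with $(L_2,p_2,h_2)$. Define
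$$
\hat v_n^D(x)=\sum_tw_t^{(2)}\{Y_t-\hat m_1(x_t)\}^2,\qquad
\hat v_n^b(x)=\sum_tw_t^{(2)}\,v(x_t)\varepsilon_t^2,
$$
where terms with zero weight are omitted. The benchmark $\hat v_n^b$ is what $\hat v_n^D$ would be if $m$ were known.

## 3 Theoretical results

Throughout, $x\in(0,1)$ is fixed and $\alpha(j)$ denotes the strong mixing coefficients of $\{\varepsilon_t\}$. We use the following assumptions, each for the kernels and bandwidths of the estimator concerned.

**B1** Each kernel is Lipschitz on $\mathbb R$ and has bounded support. Its moment matrix $S=\int\Phi\pi^\top$ is nonsingular.

**B2** Each bandwidth $h^*$ satisfies $h^*\to0$ and $nh^*\to\infty$.

**B3** For some $\delta>0$, $E|\varepsilon_0|^{2(2+\delta)}<\infty$ and $\sum_{j\ge1}\alpha(j)^{\delta/(2+\delta)}<\infty$.

**B4** $m,v\in C^{p+1}[0,1]$ and $h=O(n^{-1/(2p+3)})$.

**B5** $m\in C^{p_1+1}[0,1]$, $v\in C^{p_2+1}[0,1]$, $h_2=O(n^{-1/(2p_2+3)})$, and
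$$
\rho_n:=h_1^{2(p_1+1)}+(nh_1)^{-1}=o\big((nh_2)^{-1/2}\big).
$$

**Remark 3.1** *These conditions hold in the setting of [14]. The smoothness of $m$ and $v$ and the invertibility of $S$ are part of that setting. The rest of B1–B4 is contained in assumptions A1, A2 and A5–A7 there. Assumption A8 of [14] is $\rho_n=o(h_2^{p_2+1})$, and A7 gives $h_2^{p_2+1}=O((nh_2)^{-1/2})$, so B5 follows. We do not use the symmetry of the kernels, the conditions $E\varepsilon_0^3=0$ and $\sum_k k|\operatorname{Cov}(\varepsilon_0,\varepsilon_k)|<\infty$, the block-length sequence in A6, or the moving average assumption A9.*

Write $\mu_j(L)=\int u^jL(u)\,du$ and $R(L)=\int L^2$. Put
$$
\vec\mu=\int u^{p+1}\Phi(u)\,du,\qquad \tilde S=\int\Phi\Phi^\top,\qquad K_p=e_1^\top S^{-1}\Phi .
$$
By Cramer's rule, $K_p$ is the equivalent kernel used in [14]. It satisfies
$$
\mu_{p+1}(K_p)=e_1^\top S^{-1}\vec\mu,\qquad R(K_p)=e_1^\top S^{-1}\tilde SS^{-1}e_1.
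$$
The kernel $L_{2,p_2}$ is obtained from $(L_2,p_2)$ in the same way. Finally, with $c(k)=\operatorname{Cov}(\varepsilon_0,\varepsilon_k)$, let
$$
c(\varepsilon)=\sum_{k\in\mathbb Z}c(k),\qquad
d(\varepsilon)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\varepsilon_0^2,\varepsilon_k^2),\qquad
\kappa(\varepsilon)=\sum_{k\in\mathbb Z}\operatorname{Cov}(\varepsilon_0^2,\varepsilon_k).
$$
These series converge absolutely under B3. Normal limits are allowed to be degenerate. The theorems are numbered as in [14].

**Theorem 3.1** *Under B1–B4,*
$$
\sqrt{nh}\left[\begin{pmatrix}H(\hat\gamma(x)-\vec g(x))\\ H(\hat\beta(x)-\vec m(x))\end{pmatrix}
-\frac{h^{p+1}}{(p+1)!}\begin{pmatrix}g^{(p+1)}(x)\,S^{-1}\vec\mu\\ m^{(p+1)}(x)\,S^{-1}\vec\mu\end{pmatrix}\right]
\xrightarrow{\mathcal L}\mathcal N(0,\Sigma),
$$
*where, with $m,s,v,f$ evaluated at $x$,*
$$
\Sigma=\frac vf\begin{pmatrix}v\,d(\varepsilon)+4m^2c(\varepsilon)+4ms\,\kappa(\varepsilon)&2m\,c(\varepsilon)+s\,\kappa(\varepsilon)\\ 2m\,c(\varepsilon)+s\,\kappa(\varepsilon)&c(\varepsilon)\end{pmatrix}\otimes S^{-1}\tilde SS^{-1}.
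$$

**Theorem 3.2** *Under B1–B4,*
$$
\sqrt{nh}\,\big(\hat v_n^S(x)-v(x)-b_S(x)\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{v^2(x)}{f(x)}\,d(\varepsilon)R(K_p)\Big),
$$
*where*
$$
b_S(x)=\frac{h^{p+1}}{(p+1)!}\Big(v^{(p+1)}(x)+(m^2)^{(p+1)}(x)-2m(x)m^{(p+1)}(x)\Big)\mu_{p+1}(K_p).
$$

**Theorem 3.3** *Under B1–B3 and B5,*
$$
\sqrt{nh_2}\,\big(\hat v_n^D(x)-v(x)-b_D(x)\big)\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{v^2(x)}{f(x)}\,d(\varepsilon)R(L_{2,p_2})\Big),
$$
*where*
$$
b_D(x)=\frac{h_2^{p_2+1}}{(p_2+1)!}\,v^{(p_2+1)}(x)\,\mu_{p_2+1}(L_{2,p_2}).
$$

**Remark 3.2** *Theorems 3.2 and 3.3 have exactly the conclusions stated in [14]. Theorem 3.1 is stated there without the terms in $\kappa(\varepsilon)$. Its proof uses $E(\varepsilon_t\varepsilon_r^2)=0$ for all $t$ and $r$, although only the case $t=r$ is assumed. When this identity holds, $\kappa(\varepsilon)=0$ and our formula reduces to theirs. Without it their formula can fail, as the next section shows.*

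## 4 Example

Let $\{\zeta_t\}$ be independent uniform random signs, and set
$$
\varepsilon_t=\zeta_t\sqrt{1+\zeta_{t-1}/2}.
$$
This process is stationary, bounded, 1-dependent and uncorrelated, with $E\varepsilon_t=E\varepsilon_t^3=0$ and $E\varepsilon_t^2=1$. Take $m\equiv0$, $s\equiv f\equiv1$, $p=1$, $h=n^{-1/5}$ and the quartic kernel. Then all the hypotheses of Theorem 3.1 of [14] hold, and the off-diagonal block of the matrix stated there is zero.

However, $\varepsilon_0^2-1=\zeta_{-1}/2$, so
$$
\operatorname{Cov}(\varepsilon_0^2,\varepsilon_k)=\tfrac12E\Big(\zeta_{-1}\zeta_k\sqrt{1+\zeta_{k-1}/2}\Big).
$$
For $k\ne-1$, the sign $\zeta_k$ is independent of the other factors and the expectation vanishes. Hence $\kappa(\varepsilon)=\frac12E\sqrt{1+\zeta_0/2}>0$, and the true off-diagonal block is $\kappa(\varepsilon)S^{-1}\tilde SS^{-1}\neq0$.

## A Appendix: Proofs

Below, $C$ denotes constants that do not depend on $n$, and $n$ is taken sufficiently large.

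We use the following inequality of Davydov [1] (see Doukhan [2], Section 1.2.2). Let $U$ be measurable with respect to $\sigma(\varepsilon_t:t\le k)$ and $V$ with respect to $\sigma(\varepsilon_t:t\ge k+j)$. If $1<r_1,r_2\le\infty$ and $1/r_1+1/r_2<1$, then
$$
|E(UV)-EU\,EV|\le 32\,\alpha(j)^{1-1/r_1-1/r_2}\,\|U\|_{r_1}\|V\|_{r_2}. \tag{4}
$$
The constant is 8 for real variables, and the complex case follows by separating real and imaginary parts. We need only $(r_1,r_2)=(2+\delta,2+\delta)$ and $(\infty,1+\delta/2)$. Both choices give the factor $\bar\alpha(j):=\alpha(j)^{\delta/(2+\delta)}$, which is summable by B3.

Put $\xi_t=(\varepsilon_t^2-1,\varepsilon_t)^\top$ and $\Gamma_j=E\xi_0\xi_j^\top$. Under B3, $\xi_t\in L^{2+\delta}$, so (4) gives $|\Gamma_j|\le C\bar\alpha(j)$ for $j\ge1$. Therefore
$$
\Gamma:=\Gamma_0+\sum_{j\ge1}(\Gamma_j+\Gamma_j^\top)=\begin{pmatrix}d(\varepsilon)&\kappa(\varepsilon)\\ \kappa(\varepsilon)&c(\varepsilon)\end{pmatrix}
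$$
is well defined. It is nonnegative definite, being the limit of $n^{-1}\operatorname{Var}\sum_{t=1}^n\xi_t$. Also, for complex numbers $a_t$, the inequality $2|a_ta_r|\le|a_t|^2+|a_r|^2$ gives
$$
E\Big|\sum_ta_t\varepsilon_t\Big|^2\le\sum_k|c(k)|\,\sum_t|a_t|^2 . \tag{5}
$$

The first proposition collects the deterministic facts about the weights. Fix a closed interval $J\subset(0,1)$ with $x$ in its interior.

**Proposition A.1** *Under B1 and B2, the following hold uniformly in $y\in J$.*

*(a) $S_n(y)^{-1}\to S^{-1}/f(y)$ and $|W_t(y)|\le C/N$. Moreover, $W_t(y)=0$ except for the $O(N)$ indices with $|x_t-y|\le Ch$.*

*(b) $N\sum_tW_t(y)W_t(y)^\top\to S^{-1}\tilde SS^{-1}/f(y)$.*

*(c) For $q\in C^{p+1}[0,1]$,*
$$
\sum_tW_t(y)q(x_t)=H\vec q(y)+\frac{h^{p+1}q^{(p+1)}(y)}{(p+1)!}\,S^{-1}\vec\mu+o(h^{p+1}).
$$

**Proof.** By the mean value theorem, $x_{t+1}-x_t=1/\{(n-1)f(y_t)\}$ for some $y_t\in[x_t,x_{t+1}]$. Thus the spacings lie between two positive multiples of $1/n$, and
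$$
1/N=(1-1/n)\,f(y_t)\,\{u_{t+1}(y)-u_t(y)\}.
$$
For continuous $\phi$ with bounded support, Riemann summation and the uniform continuity of $f$ now give $N^{-1}\sum_t\phi(u_t(y))\to f(y)\int\phi$, uniformly on $J$.

Taking $\phi=\Phi\pi^\top$ and $\phi=\Phi\Phi^\top$ proves (a) and (b). Taking $\phi(u)=u^{p+1}\Phi(u)$ gives $\sum_tW_t(y)u_t(y)^{p+1}\to S^{-1}\vec\mu$. Wherever $W_t(y)\ne0$, Taylor's formula gives
$$
q(x_t)=\pi(u_t(y))^\top H\vec q(y)+\frac{h^{p+1}q^{(p+1)}(y)}{(p+1)!}\,u_t(y)^{p+1}+o(h^{p+1}),
$$
with a uniform remainder. Multiply by $W_t(y)$, sum, and use (3) to obtain (c). ■

If $m\in C^{p+1}[0,1]$ and $\sum_k|c(k)|<\infty$, parts (a) and (c), together with (5), yield
$$
|E\hat m(y)-m(y)|\le Ch^{p+1},\qquad E\{\hat m(y)-m(y)\}^2\le C(h^{2p+2}+1/N),\qquad y\in J. \tag{6}
$$

The next proposition is the source of all the normal limits.

**Proposition A.2** *Assume B3 and let $N=N_n\to\infty$. Let $a_t=a_{t,n}\in\mathbb R^2$, $t\in\mathbb Z$, be uniformly bounded vectors that vanish outside $1\le t\le n$. Suppose that only $O(N)$ of them are nonzero, and that*
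$$
\sup_t|a_t-a_{t-1}|\to0,\qquad \frac1N\sum_ta_t^\top\Gamma a_t\to\tau^2 .
$$
*Then $N^{-1/2}\sum_ta_t^\top\xi_t\xrightarrow{\mathcal L}\mathcal N(0,\tau^2)$.*

**Proof.** Set
$$
\nu=N^{-1/2},\qquad \eta_t=a_t^\top\xi_t,\qquad Z_k=\exp\Big(i\nu\sum_{t\le k}\eta_t\Big),\qquad z_k=EZ_k .
$$
The hypotheses are preserved when all $a_t$ are multiplied by a constant, so it suffices to show that $z_n\to e^{-\tau^2/2}$. Every $o(\cdot)$ below is uniform in $k$.

Write $Z_k-Z_{k-1}=\nu Z_{k-1}D_k$, where $D_k=(e^{i\nu\eta_k}-1)/\nu$. We have $|D_k|\le|\eta_k|\le C|\xi_k|$. Taylor's formula and dominated convergence give
$$
\|D_k-i\eta_k\|_2=o(1),\qquad \|D_k-i\eta_k+\tfrac12\nu\eta_k^2\|_1=o(\nu). \tag{7}
$$

We first show that, for each fixed $j\ge0$,
$$
E(Z_{k-j-1}\,\eta_{k-j}\eta_k)=z_{k-1}\,a_k^\top\Gamma_ja_k+o(1). \tag{8}
$$
The variable $V=\eta_{k-j}\eta_k$ is bounded in $L^{1+\delta/2}$, and $EV=a_{k-j}^\top\Gamma_ja_k=a_k^\top\Gamma_ja_k+o(1)$. Fix $l\ge1$. The difference $Z_{k-j-1}-Z_{k-j-l}$ is bounded by 2 and is $O(\nu)$ in $L^1$, so it tends to zero in every $L^r$ with $r<\infty$. By Hölder's inequality, the left side of (8) is $E(Z_{k-j-l}V)+o(1)$. By (4),
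$$
|E(Z_{k-j-l}V)-z_{k-j-l}\,EV|\le C\bar\alpha(l).
$$
Finally, $z_{k-j-l}=z_{k-1}+O(\nu)$. Letting $n\to\infty$ and then $l\to\infty$ proves (8).

Since $Z_t=1$ for $t\le0$ and $E\eta_k=0$, telescoping gives
$$
\nu^{-1}E(Z_{k-1}\eta_k)=\sum_{j\ge1}E(Z_{k-j-1}D_{k-j}\,\eta_k).
$$
By (4), the $j$th term is at most $C\bar\alpha(j)$ in modulus. By (7) and (8), for fixed $j$ it equals $iz_{k-1}a_k^\top\Gamma_ja_k+o(1)$. As $\bar\alpha$ is summable, the whole series equals $iz_{k-1}\sum_{j\ge1}a_k^\top\Gamma_ja_k+o(1)$. Using also (7), and (8) with $j=0$, we obtain
$$
\begin{aligned}
z_k-z_{k-1}&=i\nu E(Z_{k-1}\eta_k)-\tfrac12\nu^2E(Z_{k-1}\eta_k^2)+o(\nu^2)\\
&=-\tfrac12\nu^2\,z_{k-1}\,a_k^\top\Gamma a_k+o(\nu^2).
\end{aligned}
$$
Equivalently,
$$
z_k=z_{k-1}\exp\Big(-\frac{a_k^\top\Gamma a_k}{2N}\Big)+o(1/N).
$$
The error is zero when $a_k=0$, so only $O(N)$ steps contribute to it. The exponential factors lie in $(0,1]$. Iterating from $z_0=1$ therefore gives
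$$
z_n=\exp\Big(-\frac1{2N}\sum_ka_k^\top\Gamma a_k\Big)+o(1)\longrightarrow e^{-\tau^2/2}.\qquad ■
$$

**Proposition A.3** *Assume B1–B3, and let $A$ be a continuous function on $[0,1]$ whose values are $\ell\times2$ matrices. Then*
$$
\sqrt N\sum_t\{A(x_t)\xi_t\}\otimes W_t(x)\xrightarrow{\mathcal L}\mathcal N\Big(0,\ \frac{A(x)\Gamma A(x)^\top}{f(x)}\otimes S^{-1}\tilde SS^{-1}\Big).
$$

**Proof.** The inner product of the left side with a fixed vector $\lambda$ is $N^{-1/2}\sum_ta_t^\top\xi_t$, where $a_t=\{A(x_t)\otimes NW_t(x)\}^\top\lambda$. By Proposition A.1(a), these vectors are bounded, only $O(N)$ are nonzero, and $a_1=a_n=0$. Their increments tend to zero uniformly, because $A$ and $\Phi$ are uniformly continuous and $u_t(x)-u_{t-1}(x)=O(1/N)$.

Since $A(x_t)=A(x)+o(1)$ wherever $W_t(x)\ne0$, Proposition A.1(b) gives
$$
\frac1N\sum_ta_t^\top\Gamma a_t=\lambda^\top\Big[\sum_tA(x_t)\Gamma A(x_t)^\top\otimes NW_t(x)W_t(x)^\top\Big]\lambda
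\to\lambda^\top\Big[\frac{A(x)\Gamma A(x)^\top}{f(x)}\otimes S^{-1}\tilde SS^{-1}\Big]\lambda .
$$
Apply Proposition A.2 and the Cramér–Wold theorem. ■

If $h=O(n^{-1/(2p+3)})$, then $\sqrt Nh^{p+1}=O(1)$, and the remainder in Proposition A.1(c) is $o(N^{-1/2})$. Taking $\ell=1$ and first coordinates, we obtain the following consequence. If $U_t=q(x_t)+A(x_t)\xi_t$ with $q\in C^{p+1}[0,1]$ and $A(x)=(v(x),0)$, then
$$
\sqrt N\Big(\sum_tw_t(x)U_t-q(x)-\frac{h^{p+1}q^{(p+1)}(x)}{(p+1)!}\mu_{p+1}(K_p)\Big)
\xrightarrow{\mathcal L}\mathcal N\Big(0,\frac{v^2(x)}{f(x)}d(\varepsilon)R(K_p)\Big). \tag{9}
$$

**Proof of Theorem 3.1.** By (1),
$$
\begin{pmatrix}Y_t^2\\ Y_t\end{pmatrix}=\begin{pmatrix}g(x_t)\\ m(x_t)\end{pmatrix}+A(x_t)\xi_t,\qquad A=\begin{pmatrix}v&2ms\\0&s\end{pmatrix}.
$$
Apply Proposition A.1(c) to the first summand and Proposition A.3 to the second. Multiplying out $A\Gamma A^\top$ gives $\Sigma$. ■

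**Proof of Theorem 3.2.** Since the weights sum to one,
$$
\hat g(x)-\hat m(x)^2=\sum_tw_t(x)\{Y_t-m(x)\}^2-\{\hat m(x)-m(x)\}^2 .
$$
The last square is $O_P(1/N)$ by (6) and B4. Moreover, $\{Y_t-m(x)\}^2=q(x_t)+A(x_t)\xi_t$, where
$$
q(y)=v(y)+\{m(y)-m(x)\}^2,\qquad A(y)=\big(v(y),\ 2\{m(y)-m(x)\}s(y)\big).
$$
Here $q(x)=v(x)$, $A(x)=(v(x),0)$, and $q^{(p+1)}(x)$ is the expression in parentheses in $b_S(x)$. Thus (9) gives the stated limit for $\hat g(x)-\hat m(x)^2$. In particular, this statistic converges in probability to $v(x)>0$, so it equals $\hat v_n^S(x)$ with probability tending to one. ■

It remains to compare $\hat v_n^D$ with the benchmark. This step uses neither mixing nor moments beyond the second.

**Proposition A.4** *Assume B1, B2, $m\in C^{p_1+1}[0,1]$ and $\sum_k|c(k)|<\infty$. With $\rho_n=h_1^{2(p_1+1)}+(nh_1)^{-1}$, for all large $n$,*
$$
E\big|\hat v_n^D(x)-\hat v_n^b(x)\big|\le C\Big(\rho_n+\sqrt{\rho_n/(nh_2)}\Big).
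$$

**Proof.** Write $N_1=nh_1$, $N_2=nh_2$ and $w_t=w_t^{(2)}$. Sums over $t$ are restricted to $w_t\ne0$, so that $x_t\in J$. Proposition A.1(a) gives $\sum_t|w_t|\le C$ and $\sum_tw_t^2\le C/N_2$. With $\Delta_t=\hat m_1(x_t)-m(x_t)$, expanding the squared residuals yields
$$
\hat v_n^D(x)-\hat v_n^b(x)=\sum_tw_t\Delta_t^2-2\sum_tw_ts(x_t)(E\Delta_t)\,\varepsilon_t-2Q,
$$
where $Q=\sum_tw_ts(x_t)\varepsilon_t(\Delta_t-E\Delta_t)$. By (5) and (6), the first two sums have $L^1$ norms at most $C\rho_n$ and $C\sqrt{\rho_n/N_2}$, respectively.

Let $\Phi_1$ and $S_{1,n}$ be the quantities in (2) for the first stage. Then
$$
Q=\frac1{N_1}\sum_t\sum_{r\in\mathcal I}b_t\,\Phi_1\Big(\frac{x_r-x_t}{h_1}\Big)s(x_r)\,\varepsilon_t\varepsilon_r,
\qquad b_t=w_ts(x_t)\,e_1^\top S_{1,n}(x_t)^{-1}.
$$
Here $\mathcal I=\{r:|x_r-x|\le C(h_1+h_2)\}$, with $C$ large enough that all other terms vanish. We have $|\mathcal I|\le C(N_1+N_2)$ and $\sum_t|b_t|^2\le C/N_2$.

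Since $\Phi_1$ is Lipschitz with bounded support, both $\Phi_1$ and $\Phi_1'$ are square integrable. By Cauchy–Schwarz and Plancherel's theorem, its Fourier transform $\Psi$ satisfies
$$
\int|\Psi|\le\Big(\int\frac{d\theta}{1+\theta^2}\Big)^{1/2}\Big(\int(1+\theta^2)|\Psi(\theta)|^2\,d\theta\Big)^{1/2}<\infty .
$$
Hence, with the appropriate normalization, $\Phi_1(u)=\int\Psi(\theta)e^{i\theta u}\,d\theta$ for every $u$. This separates the two indices:
$$
Q=\frac1{N_1}\int\Big(\sum_tb_t\Psi(\theta)\,e^{-i\theta x_t/h_1}\varepsilon_t\Big)\Big(\sum_{r\in\mathcal I}s(x_r)\,e^{i\theta x_r/h_1}\varepsilon_r\Big)d\theta .
$$
Apply Cauchy–Schwarz to the expectation under the integral, and then (5) to each factor. This gives
$$
E|Q|\le\frac C{N_1}\sqrt{\frac{N_1+N_2}{N_2}}\int|\Psi|\le C\Big(\frac1{N_1}+\frac1{\sqrt{N_1N_2}}\Big).
$$
Since $1/N_1\le\rho_n$, the result follows. ■

**Proof of Theorem 3.3.** We have $v(x_t)\varepsilon_t^2=v(x_t)+(v(x_t),0)\,\xi_t$. So (9), applied with $(L_2,p_2,h_2)$ and $q=v$, gives the stated limit for $\hat v_n^b(x)$. By Proposition A.4 and B5,
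$$
\sqrt{nh_2}\;E\big|\hat v_n^D(x)-\hat v_n^b(x)\big|\le C\big(\rho_n\sqrt{nh_2}+\sqrt{\rho_n}\big)\to0 .
$$
Hence $\hat v_n^D(x)$ has the same limit law. ■
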